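# A self-tuning barrier regularization for primal block-angular problems and multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Castro and Cuesta proposed to regularize the barrier of a primal block-angular problem so that the Schur complement of the linking constraints becomes easier to precondition. We give a separable regularization that tunes itself, and prove a gain that does not depend on the conditioning of the data. Each logarithmic term receives an extra weight proportional to its leverage on the Schur complement. A preconditioner of constant quality can then be maintained by low-rank corrections. Consider a feasible linear or separable convex quadratic problem with finite bounds, $k$ blocks, $l$ linking constraints, and at most $n$ variables and $n$ constraints. Our randomized algorithm reaches scaled accuracy $\varepsilon$ in the objective and the constraints with $\tilde O((\sqrt{n/k}+\sqrt l)\ln(n/\varepsilon))$ factorizations and solves per block on average, plus $\tilde O(l^{3/2}\ln(n/\varepsilon))$ single-block solves in total. For $k$ commodities on $m$ arcs, with data bounded by $U$, additive accuracy $\varepsilon$ costs $\tilde O((km^{3/2}+m^{5/2})\ln^2(kmU/\varepsilon))$ operations. The counts are in real arithmetic and use fast matrix multiplication.

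**Keywords** interior-point methods · primal block-angular problems · multicommodity flows · preconditioning · regularization · leverage scores

**Mathematics Subject Classification** 90C06 · 90C35 · 90C51

## 1 Introduction

A primal block-angular problem consists of $k$ independent problems tied together by $l$ linking constraints. A specialized method should solve it at little more than the cost of the independent problems. The algorithm of Castro [4] factorizes the diagonal blocks of the normal equations and applies preconditioned conjugate gradients (PCG) to the remaining Schur complement. Its speed is governed by a spectral radius that tends to approach 1 near the optimum.

Castro and Cuesta [5] added to the barrier a separable quadratic term that vanishes with the barrier parameter. They showed that, under some conditions, this lowers an upper bound on the spectral radius, and they left the automatic choice of the term open. With or without it, the data-independent guarantee is $l$ PCG iterations at each of $O(\sqrt n\ln(n/\varepsilon))$ Newton steps, and each iteration visits all the blocks.

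The purpose of this work is to find a regularization that provably lowers the total work. Let $\mathcal F$ be the cost of factorizing one block and $\mathcal B$ the cost of one solve with it. For feasible problems with finite bounds and a separable convex quadratic objective, Theorem 1 gives a randomized algorithm that is $\varepsilon$-accurate in the objective and the constraints after

$$\tilde O\Big(\big[\,k(\sqrt{n/k}+\sqrt l\,)\,\mathcal F+l^{3/2}\mathcal B\,\big]\ln(n/\varepsilon)\Big)$$

real operations. The term $k\sqrt{n/k}\,\mathcal F$ is the classical bound for $k$ equal blocks with no linking constraints. Thus, when $l=O(n/k)$, linking costs only logarithmic factors and an additive term independent of $k$.

Table 1 compares the resulting bound for multicommodity flows with the best ones known to us. The new bound is polynomially smaller than the cutting plane bound for every $k$. On sparse networks it is the smallest in the table once $k\ge m^{0.06}$. For the minimum congestion problem with all origin–destination pairs on a sparse network, the exponent of $m$ drops from $3$ to $5/2$. The term $km^{3/2}$ is the cost of $k$ single-commodity problems by the method of [9]. A term of the size of a general linear program must be expected, since two-commodity flow is as hard as linear programming [10].

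**Table 1** High-accuracy algorithms for $k$ commodities, $m$ arcs, $\nu$ nodes and linear costs. Logarithmic factors are omitted, and $\omega\approx2.372$.

| Method | Operations |
|---|---|
| General linear programming [7] | $(km)^{\omega}$ |
| van den Brand and Zhang [3] | $k^{5/2}m^{1/2}\nu^{\omega-1/2}$ |
| Treewidth solver [11] | $km^{(\omega+3)/2}$ |
| Cutting planes [14] with the flow solver [6] | $km^{2+o(1)}+m^3$ |
| This work | $km^{3/2}+m^{5/2}$ |

Interior-point methods were specialized to multicommodity flows in [15, 16], and combined with price decomposition in [28]. Weighting a barrier by leverage scores goes back to Vaidya [26] and to Lee and Sidford [18]. From [18] we also take the idea of tracking noisy target weights with an exponential potential, which we use in a form close to [2, 7]. Leverage scores are estimated as in [23].

Lazy updating is due to Karmarkar [17]. Slowly changing matrices are maintained by sampling in [19], by low-rank spectral corrections in [13], and by quasi-Newton corrections in [27]. Our update schedule is modelled on [20]. Many convex blocks of bounded dimension are treated in [21].

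Our approach differs from these in three respects.

1. The leverage scores are those of the Schur complement, so their sum is at most $l$ however large the blocks are. They are neither monotone nor multiplicatively stable, but a two-sided bound on their Jacobian is enough.
2. The linking constraints may be violated. One potential controls the weights and the violation together, so prices and blocks can be updated at different times.
3. The Schur complement is never formed. It is reached through a random sketch built from solves with single blocks.

Section 2 states the main theorem and describes the block subproblems. Section 3 relates leverage scores to the motion of the Schur complement. Section 4 introduces the regularization and proves the theorem. Section 5 applies it to the two classes of problems studied in [5].

## 2 Outline of the problem and of the block subproblems

We consider

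$$\begin{aligned}\min\quad&f(x)=\sum_{i=1}^k\Big(c^{i\top}x^i+\tfrac12x^{i\top}Q_ix^i\Big)\\ \text{s. to}\quad&N_ix^i=b^i\ \ (i=1,\dots,k),\qquad\sum_{i=1}^kL_ix^i=b^0,\qquad0\le x\le u.\end{aligned}\tag{1}$$

Here $N_i\in\mathbb R^{m_i\times n_i}$, $L_i\in\mathbb R^{l\times n_i}$, $l\ge1$, and each $Q_i$ is diagonal and positive semidefinite. A block may have no rows. The slacks of linking inequalities form such a block. We write $N=\operatorname{diag}(N_i)$, $Q=\operatorname{diag}(Q_i)$, $L=[L_1\cdots L_k]$, and $Ax=b$ for all the equations. Fix positive numbers

$$\Gamma_f\ge|c|^\top u+u^\top Qu,\qquad\Gamma_A\ge\textstyle\sum_{i,j}|A_{ij}|u_j.$$

We count real arithmetic operations. Square roots, exponentials, logarithms and Gaussian samples have unit cost.

A *block system* is a linear system with matrix $N_i\Theta_iN_i^\top+\Omega_i$, where $\Theta_i$ and $\Omega_i$ are positive diagonal. Let $\mathcal F$ bound the cost of factorizing, or otherwise preprocessing, one such matrix. Let $\mathcal B$ bound the cost of one subsequent solve, together with products by $N_i$, $L_i$ and their transposes. We take $\mathcal F\ge\mathcal B\ge l+\max_i(m_i+n_i)$.

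**Theorem 1** *Let (1) be feasible, with $0<u<\infty$ and with at most $n$ variables and at most $n$ equations, $n\ge2$. Let $0<\varepsilon\le1/2$ and $K=\ln(n/\varepsilon)$. There is a randomized algorithm that, with probability at least $1-1/n$, returns $x$ such that*

$$0\le x\le u,\qquad f(x)\le f^*+\varepsilon\Gamma_f,\qquad\|Ax-b\|_1\le\varepsilon\Gamma_A,\tag{2}$$

*where $f^*$ is the optimal value. It performs*

$$\tilde O\Big(\big[(\sqrt{kn}+k\sqrt l\,)\mathcal F+l^{3/2}\mathcal B\big]K\Big)$$

*operations, where $\tilde O$ hides a fixed power of $\ln(nK)$. The block systems need only be solved with relative error $(\varepsilon/n)^C$ in their energy norm, for an absolute constant $C$.*

Throughout the proof,

$$\Lambda=C_0\ln(nK),\qquad\beta=1-\Lambda^{-1},\qquad\lambda=\Lambda^3,\qquad\zeta=\Lambda^{-7},$$

where $C_0$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $C_0$. Scalar operations on vectors act by components.

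**An enlarged problem.** Let $\varrho=b-Au/2$. Feasibility gives $\|\varrho\|_\infty\le\Gamma_A/2$. To each row $i$ add two artificial variables, with coefficients $\pm1$, upper bounds $2\Gamma_A/\zeta\pm\varrho_i$, and cost $4\Gamma_f/(\varepsilon\Gamma_A)$. Those of the linking rows form a new block. Those of the other rows join their blocks and account for $\Omega_i$ above.

The enlarged matrix has full row rank, and the midpoint of the enlarged box is feasible. The original objective varies by at most $\Gamma_f$ on its box. Hence a feasible point of the enlarged problem within $\varepsilon\Gamma_f/2$ of the optimum has artificial variables of sum at most $\varepsilon\Gamma_A/2$. Its original variables satisfy (2) with $\varepsilon/2$. It suffices to compute them within $\varepsilon u/2$ and clip them to the box.

From now on the notation of (1) refers to the enlarged problem, $n$ is its number of variables, and $\Gamma_f,\Gamma_A$ are unchanged. Put

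$$\mu_0=(|c|^\top u+u^\top Qu)/\zeta,\qquad\mu_1=\varepsilon\Gamma_f/(8n).$$

Then $\ln(\mu_0/\mu_1)=O(K+\ln\Lambda)$.

**Weighted subproblems.** Let $r=(x,u-x)\in\mathbb R^{2n}$, and let $E=[I\ \ {-I}]^\top$ be its Jacobian. A superscript $i$ restricts a vector to the components of block $i$. For weights $w>0$ and prices $y\in\mathbb R^l$ define

$$x(w,y)=\arg\min\Big\{f(x)-y^\top Lx-\sum_{j=1}^{2n}w_j\ln r_j\ :\ N_ix^i=b^i\text{ for all }i\Big\}.\tag{3}$$

This problem separates by blocks. We write $d=Lx-b^0$ for its linking residual and $h=w/r^2$ for the curvatures of its barrier terms. For any $h>0$ let

$$V=\operatorname{diag}(h)^{1/2}E,\qquad\Theta=(Q+V^\top V)^{-1},\qquad\Pi=\Theta-\Theta N^\top(N\Theta N^\top)^{-1}N\Theta.$$

The matrix $\Theta$ is diagonal and $\Pi$ is block diagonal. The Schur complement of [4, 5] is

$$S=L\Pi L^\top=\textstyle\sum_iS_i,\qquad S_i=L_i\Pi_iL_i^\top.$$

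If the columns of $Z$ are a basis of $\ker N$, then $\Pi=Z(Z^\top\Theta^{-1}Z)^{-1}Z^\top$. So if each $h_j$ changes by at most a given factor, then $\Pi$ and each $S_i$ change by at most that factor in the semidefinite order.

We also use

$$P=V\Pi V^\top,\qquad F=L\Pi V^\top,\qquad R=F^\top S^{-1}F.$$

Since $\Pi\Theta^{-1}\Pi=\Pi$ and $\Pi L^\top S^{-1}L\Pi\preceq\Pi\preceq\Theta$,

$$0\preceq R\preceq P\preceq I,\qquad FF^\top\preceq S,\qquad(Lg)^\top S^{-1}Lg\le g^\top\Theta^{-1}g\ \text{ for }g\in\ker N.\tag{4}$$

Given a barrier parameter $\mu$, we use the norms

$$\|g\|_w^2=\textstyle\sum_jw_jg_j^2/\mu,\qquad\|g\|_S^2=g^\top Sg/\mu,\qquad\|g\|_x^2=g^\top\Theta^{-1}g/\mu.$$

The first has inner product $\langle\cdot,\cdot\rangle_w$.

**Lemma 1** *Let $w$ and $y$ vary with time, with $\dot w=w\delta$, and let $x=x(w,y)$. Put $\chi=\dot h/h$, $\pi=\dot y^\top\dot d/\mu$ and $a=\|\delta\|_w+\|\dot y\|_S$. Then*

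$$\|\chi\|_w^2\le\|\delta\|_w^2+4\pi,\qquad\big|\pi-\|\dot y\|_S^2\big|\le\|\delta\|_w\|\dot y\|_S.\tag{5}$$

*Moreover $\|\chi\|_w\le2a$, $\|\dot x\|_x\le a$ and $\dot d^\top S^{-1}\dot d\le\mu a^2$. For each block, $\|\chi^i\|_w\le2a_i$ and $\|\dot x^i\|_x\le a_i$, where $a_i=\|\delta^i\|_w+\|\dot y\|_{S_i}$.*

*Proof* Differentiating the optimality conditions of (3) gives

$$\dot x=\Pi\big(L^\top\dot y+V^\top(\sqrt w\,\delta)\big),\qquad\dot d=S\dot y+F(\sqrt w\,\delta).$$

With (4), these give the second inequality of (5) and the bounds on $\dot x$ and $\dot d$.

Let $\xi=(E\dot x)/r$, so that $\chi=\delta-2\xi$. Multiplying the formula for $\dot x$ by $\dot x^\top\Theta^{-1}$ yields

$$\dot x^\top Q\dot x/\mu+\|\xi\|_w^2=\pi+\langle\xi,\delta\rangle_w.$$

Expanding $\|\delta-2\xi\|_w^2$ now gives the first inequality of (5). The two inequalities imply $\|\chi\|_w\le\|\delta\|_w+2\|\dot y\|_S$. The same computation applies to each block. □

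## 3 Leverage scores govern the Schur complement ...

The *leverage* of the $j$-th barrier term is

$$\sigma_j(h)=R_{jj}=F_j^\top S^{-1}F_j,$$

where $F_j$ is column $j$ of $F$. By (4), $0\le\sigma_j\le1$ and $\sum_j\sigma_j\le l$. For $\alpha>0$ put

$$\tau=\mathbf 1+\alpha\sigma,\qquad\|g\|_\tau^2=\textstyle\sum_j\tau_jg_j^2.$$

**Lemma 2** *Let $h>0$ vary with time in any way, with $\dot h=h\chi$. Then*

$$\|S^{-1/2}\dot SS^{-1/2}\|_{\rm F}\le\|\chi\|_\tau/\sqrt\alpha,\tag{6}$$

$$\|\alpha\dot\sigma/\tau\|_\tau\le\|\chi\|_\tau,\tag{7}$$

*and, for $j$ in block $i$,*

$$\alpha|\dot\sigma_j|/\tau_j\le2\|\chi^i\|_\tau+\|\chi\|_\tau/\sqrt\alpha.\tag{8}$$

*Proof* Let $X=\operatorname{diag}(\chi)$ and $\Sigma=\operatorname{diag}(\sigma)$, and let $\circ$ denote the entrywise product. From $\dot\Pi=-\Pi V^\top XV\Pi$ we obtain

$$\dot S=-FXF^\top,\qquad\dot F=\tfrac12FX-FXP,\qquad\dot\sigma=\big[\Sigma-R\circ(2P-R)\big]\chi.\tag{9}$$

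The Schur product theorem and (4) give $R\circ R\preceq R\circ I=\Sigma$. The square of the left side of (6) equals $\chi^\top(R\circ R)\chi$, so (6) follows from $\alpha\sigma\le\tau$.

In the same way, $0\preceq2P-R\preceq2I$ gives $0\preceq R\circ(2P-R)\preceq2\Sigma$. The bracket in (9), multiplied by $\alpha$, is therefore a symmetric matrix between $-\operatorname{diag}(\tau)$ and $\operatorname{diag}(\tau)$. This proves (7).

For (8), write

$$\dot\sigma_j=\sigma_j\chi_j-2\sum_{j'}R_{jj'}P_{jj'}\chi_{j'}-F_j^\top S^{-1}\dot SS^{-1}F_j.$$

Row $j$ of $P$ is supported on block $i$ and has norm at most 1, and $|R_{jj'}|\le\sqrt{\sigma_j\sigma_{j'}}$. The middle term is thus at most $2\sqrt{\sigma_j/\alpha}\,\|\chi^i\|_\tau$ in absolute value. By (6), the last term is at most $\sigma_j\|\chi\|_\tau/\sqrt\alpha$. Finally use $|\chi_j|\le\|\chi^i\|_\tau$ and $2\sqrt{\alpha\sigma_j}\le\tau_j$. □

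With $\alpha=n/l$ the weights $\tau$ have sum at most $3n$, against $2n$ for the standard barrier. By (6), a motion of weighted length $\sqrt n$ moves $S$ by only $\sqrt l$. Such a motion is cheap to follow.

### 3.1 Preconditioning a slowly moving matrix

For positive definite matrices let $\operatorname{dist}(M,M')=\|\ln(M^{-1/2}M'M^{-1/2})\|_{\rm F}$. This is the geodesic distance for the metric on the left of (6) [1, Chapter 6].

**Lemma 3** *Let $M_0,M_1,\dots$ be positive definite matrices of order $l$, revealed one at a time, with $\operatorname{dist}(M_{p-1},M_p)\le\eta=O(\zeta)$. Suppose we are given $T_0$ with $\|T_0^\top M_0T_0-I\|\le\eta$. At step $p$ we are also given an $l\times l'$ matrix $Z_p$, $l'\ge l$, with $e^{-\eta}M_p\preceq Z_pZ_p^\top\preceq e^\eta M_p$. Then we can maintain $T_p$ such that*

$$\epsilon_p:=\|T_p^\top M_pT_p-I\|\le\Lambda^{-6}.$$

*Each step fails with probability at most $e^{-\Lambda}$ and has amortized cost $\tilde O(ll')$. Within this cost we can also update $T_pG$ for any given $G$ with $\tilde O(l)$ columns.*

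*Proof* We use the following consequence of [12, Theorems 9.2 and 10.6]. Let $X$ be symmetric of order $l$, with singular values $s_1\ge s_2\ge\cdots$. Let $2\le q\le l/2$, and let $\ell$ be odd. Let $W$ be the orthogonal projector onto the range of $X^\ell G'$, where $G'$ is an $l\times2q$ standard Gaussian matrix. Then

$$\mathbb E\,\|(I-W)X\|^\ell=O(\sqrt l)\,s_{q+1}^\ell.$$

Take the least odd $\ell\ge3\Lambda^2$. By Markov's inequality, $\|(I-W)X\|\le(1+\Lambda^{-1})s_{q+1}$ except with probability $e^{-\Lambda}$.

Let $i_0$ be the least $i\ge0$ with $8\cdot17^{2i}>l$. The *level* of step $p$ is the largest $i\le i_0$ such that $17^i$ divides $p$. At step $p$, let $X=T_{p-1}^\top Z_pZ_p^\top T_{p-1}-I$, which is kept as a product. If the level is $i_0$, take $W=I$. At level $i<i_0$, compute $W$ as above with $q=4\cdot17^{2i}$. Set

$$Y_p=X-(I-W)X(I-W),\qquad T_p=T_{p-1}(I-Y_p/2).$$

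The rank of $Y_p$ is at most $16\cdot17^{2i}$.

Assume the claim for the earlier steps. Then $\|X\|=O(\Lambda^{-6})$ and $\|Y_p\|\le2\|X\|$. Expanding $(I-Y_p/2)(I+X)(I-Y_p/2)$ gives

$$\epsilon_p\le\|(I-W)X\|+O(\zeta).$$

At level $i_0$ this is $O(\zeta)$.

At level $i<i_0$, let $p'=p-17^i$. The ranks of the corrections made strictly between $p'$ and $p$ add up to at most

$$\sum_{j<i}17^{i-j}\cdot16\cdot17^{2j}\le17^{2i}.$$

So $T_{p-1}$ and $T_{p'}$ agree on a subspace of codimension at most $17^{2i}$. Also $\operatorname{dist}(M_{p'},M_p)\le17^i\eta$, so at most $17^{2i}$ generalized eigenvalues of this pair lie outside $[e^{-\eta},e^\eta]$. Consequently

$$|g^\top Xg|\le(\epsilon_{p'}+O(\zeta))\|g\|^2$$

on a subspace of codimension at most $q/2$. Applying the Courant–Fischer theorem to $X$ and $-X$ gives $s_{q+1}\le\epsilon_{p'}+O(\zeta)$. Since $\epsilon_{p'}/\Lambda\le\zeta$, we get $\epsilon_p\le\epsilon_{p'}+O(\zeta)$.

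Passing from $p$ to $p'$ lowers one of the last $i_0$ digits of $p$ in base 17. After at most $16i_0$ such moves we reach a multiple of $17^{i_0}$. Hence $\epsilon_p=O(\zeta\ln2l)\le\Lambda^{-6}$.

Multiplication and Gaussian elimination of order $q$ cost $O(q^{5/2})$ [8]. Splitting the matrices into square blocks, a step of level $i$ costs $\tilde O(ll'\,17^i)$. This includes the updates of $T_p$ and $T_pG$, with $Y_p$ in factored form. At most a fraction $17^{-i}$ of the steps have level $i$. □

## 4 ... so we add them to the barrier

We aim to keep $w\approx\mu\tau$. This adds to the standard barrier the term $-\mu\alpha\sum_j\sigma_j\ln r_j$. For fixed weights the term is separable, vanishes with $\mu$, and adds a nonnegative diagonal to $\Theta^{-1}$, as the quadratic term of [5] does.

The algorithm is described in continuous time. Let $t_1=\ln(\lambda n/l)$ and $t_2=t_1+\ln(\mu_0/\mu_1)$, so that $t_2=O(K+\ln\Lambda)$. The regularization is first switched on, and then $\mu$ is reduced:

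$$(\alpha,\mu,\gamma)=\begin{cases}(e^t/\lambda,\ \mu_0,\ 0)&0\le t<t_1,\\(n/l,\ \mu_0e^{t_1-t},\ 1)&t_1\le t\le t_2.\end{cases}$$

The state consists of $w$, $y$ and a moving average $z$ of $\ln h$. The quantities $x,h,d$ always refer to the exact solution of (3).

The constant in (7) is 1, and we shall need a strict contraction. We therefore evaluate leverage at the damped curvatures

$$\hat h=h^\beta\exp((1-\beta)z).$$

A hat marks a matrix evaluated at $\hat h$, and $\hat\chi$ is the derivative of $\ln\hat h$. From now on $\sigma=\sigma(\hat h)$ and $\tau=\mathbf 1+\alpha\sigma$. The errors to be controlled are

$$\psi=\ln\frac w{\mu\tau},\qquad\kappa=\frac{\lambda\|d\|_*}{\sqrt\alpha},\qquad\text{where }\|d\|_*^2=\frac{d^\top\hat S^{-1}d}\mu.$$

They are combined in the potential

$$\Phi=\frac1n\sum_{j=1}^{2n}\cosh(\lambda\psi_j)+2\cosh\kappa.$$

The ideal velocities of $\ln w$ and $y$ are

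$$\delta_j^*=-\frac{\lambda\mu}{nw_j}\sinh(\lambda\psi_j),\qquad\dot y^*=-\frac{\lambda^2}\alpha\,\frac{\sinh\kappa}\kappa\,\hat S^{-1}d,\tag{10}$$

with $\sinh\kappa/\kappa=1$ at $\kappa=0$. The algorithm holds approximations of these velocities constant between two kinds of events.

**Refresh of block $i$.**

1. Compute $\tilde h^i$ and $\tilde\tau^i$ within a factor $\exp(\Lambda^{-5})$ of $h^i$ and $\tau^i$.
2. Set $\delta^i$ by (10), with $\tilde\tau$ in place of $\tau$.
3. Compute $v_i$ within a factor 10 of $\bar v_i=a_i+\gamma\|\mathbf 1^i\|_w+k^{-1/2}$. Schedule the next refresh of this block after time $\zeta/v_i$.

**Start of a round.**

1. Compute $T$ and $\tilde d$ with $\|T^\top\hat ST-I\|\le\Lambda^{-6}$ and $\|\tilde d-d\|_*\le\zeta\sqrt\alpha$.
2. Set $\dot y$ by (10), using $TT^\top$ for $\hat S^{-1}$ and $\tilde d$ for $d$, also inside $\kappa$.
3. Refresh every block.

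A round ends when the integral of $1+\|v\|_2/\sqrt\alpha$ since its start reaches $\zeta$. In this integral $\alpha$ is frozen at its value at the start. Rounds also end at $t_1$ and $t_2$.

Between events, $\dot y$ is constant and

$$\dot w=w\delta,\qquad\dot z=\gamma(\ln\tilde h-z).$$

These equations have closed-form solutions, so a block needs no work until its next refresh. Initially $w=\mu_0\mathbf 1$, $y=0$ and $z=\ln\tilde h$.

### 4.1 Stability of the trajectory

In this subsection we assume that the computations at all past events have the stated accuracy. We prove that

$$\|\psi\|_\infty\le\Lambda^{-2},\qquad\kappa\le\Lambda,\qquad\|z-\ln h\|_\infty\le\Lambda.\tag{11}$$

We first record some consequences of (11).

- The norms $\|\cdot\|_w$ and $\|\cdot\|_\tau$ agree within a factor $1+O(\Lambda^{-2})$.
- $w_j\ge\mu/2$, and hence $\|g\|_\infty\le2\|g\|_w$.
- $\hat h$ is within a factor $e$ of $h$. The same holds for $\hat S$ and $S$, and for each $\hat S_i$ and $S_i$.

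In particular, $T^\top ST$ has condition number below 8 at the start of each round.

Put $\Delta=\lambda^2\sqrt{\alpha l}$. Since $\alpha\ge1/\lambda$, and $\alpha l=n$ when $\gamma=1$, each of $\lambda$, $\lambda/\sqrt\alpha$ and $\gamma\|\mathbf 1\|_w$ is $O(\Delta)$.

The first lemma shows that the outdated velocities remain accurate.

**Lemma 4** *Suppose that (11) holds on $[0,t]$. Then the following hold on that interval.*

*(i) The ratio $v_i/\bar v_i$ lies between two positive absolute constants. Since the last refresh of block $i$, the vectors $\ln w^i$, $\ln h^i$ and $\psi^i$ have moved by $O(\zeta)$ in the maximum norm, and $x^i$ has moved by $O(\zeta)$ in $\|\cdot\|_x$.*

*(ii) Within a round, $\hat S$ moves a distance $O(\zeta)$.*

*(iii) $\|\delta-\delta^*\|_w+\|\dot y-\dot y^*\|_S=O(\Lambda^{-2}(a+\Delta))$.*

*Proof* A round lasts at most $\zeta$, so $\ln\mu$ and $\ln\alpha$ move by at most $\zeta$ during it. Between refreshes of block $i$, the quantities $\delta^i$, $\dot y$ and $\gamma$ are constant.

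As long as $\ln w^i$ and $\ln h^i$ have moved by at most 1, $\bar v_i$ stays within a constant factor of $v_i$. By Lemma 1, these vectors and $x^i$ then move at speed $O(v_i)$, for a time of at most $\zeta/v_i$. They therefore move by $O(\zeta)<1$. This proves (i), except for $\psi^i$.

We have $\hat\chi=\beta\chi+\dot z/\Lambda$ and $\|\dot z/\Lambda\|_\infty\le2\gamma$. Hence

$$\|\hat\chi^i\|_\tau=O(v_i),\qquad a+\|\hat\chi\|_\tau=O(\|v\|_2),\qquad\|v\|_2=O(a+\Delta).\tag{12}$$

Now (ii) follows from (6) and the rule that ends a round. By (8), $\ln\tau_j$ moves at speed $O(1+v_i+\|v\|_2/\sqrt\alpha)$ for $j$ in block $i$. This completes (i).

The value of $\lambda\psi_j$ used for $\delta_j$ is thus within $O(\Lambda^{-2})$ of the current one, and

$$|\delta_j-\delta_j^*|=O(\Lambda^{-2})\frac{\lambda\mu}{nw_j}\cosh(\lambda\psi_j).$$

Since $\cosh\le|\sinh|+1$, we get $\|\delta-\delta^*\|_w=O(\Lambda^{-2})(\|\delta^*\|_w+\lambda)$.

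By Lemma 1 and (12), $\|d-\tilde d\|_*=O(\zeta\sqrt\alpha)$ throughout the round. Let $g=\lambda\hat S^{-1/2}d/\sqrt{\alpha\mu}$, so that $\|g\|_2=\kappa$ and

$$\frac{\hat S^{1/2}\dot y^*}{\sqrt\mu}=-\frac\lambda{\sqrt\alpha}\,\frac{\sinh\kappa}\kappa\,g.\tag{13}$$

The same formula holds for $\dot y$, with $g$ and $\kappa$ perturbed by $O(\lambda\zeta+\kappa\Lambda^{-6})=O(\Lambda^{-4})$. The function $\ln(\sinh\kappa/\kappa)$ is 1-Lipschitz, so

$$\|\dot y-\dot y^*\|_S=O(\Lambda^{-4})\frac\lambda{\sqrt\alpha}\cosh\kappa=O(\Lambda^{-4})\Big(\|\dot y^*\|_S+\frac\lambda{\sqrt\alpha}\Big).$$

The two estimates and the triangle inequality give (iii). □

The residual allowed by (11) can be large in the local norm. The added weights ensure that one linear correction still removes it.

**Lemma 5** *If (11) holds, then $x'=x-\hat\Pi L^\top\hat S^{-1}d$ is feasible and within $4n\mu$ of the optimal value. If (11) holds at two times $t'\le t$, then*

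$$\|\ln h(t)-\ln h(t')\|_\infty\le O(\ln n)+3\ln\big(\mu(t')/\mu(t)\big).\tag{14}$$

*Proof* By construction $Ax'=b$. Write $r'=r(x')=r(\mathbf 1+\xi)$. Since $\alpha\sigma_j\le\tau_j\le2w_j/\mu$,

$$|\xi_j|=\frac{|\hat F_j^\top\hat S^{-1}d|}{\hat h_j^{1/2}r_j}=O\Big(\sqrt{\frac{\sigma_j\mu}{w_j}}\,\|d\|_*\Big)=O\Big(\frac\kappa\lambda\Big)=O(\Lambda^{-2}).$$

Put $s'=(w/r)(\mathbf 1-\xi\hat h/h)$. Both $r'$ and $s'$ are positive. The optimality conditions of (3) and the definition of $x'$ show that $c+Qx'-E^\top s'$ lies in the range of $A^\top$. Thus $(x',s')$ is primal–dual feasible. Its products satisfy $r_j's_j'=(1+O(\Lambda^{-2}))\mu\tau_j$. Each is at least $\mu/2$, and the duality gap is at most $4n\mu$.

Take two such pairs $(x',s')$ and $(x'',s'')$, with parameters $\mu'$ and $\mu''$. Then

$$(r'-r'')^\top(s'-s'')=(x'-x'')^\top Q(x'-x'')\ge0.$$

Hence $r_j's_j''\le4n(\mu'+\mu'')$, which gives $r_j'/r_j''\le8n(1+\mu'/\mu'')$. The same holds with the pairs exchanged. Since $h=w/r^2$ and $1/2\le w_j/\mu\le2(n+1)$, (14) follows. □

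**Proposition 1** *Conditions (11) hold on $[0,t_2]$, and*

$$\int_0^{t_2}\|v\|_2\,dt=\tilde O(\sqrt n\,K),\qquad\int_0^{t_2}\frac{\|v\|_2}{\sqrt\alpha}\,dt=\tilde O(\sqrt l\,K).\tag{15}$$

*There are $\tilde O(\sqrt l\,K)$ rounds and $\tilde O((\sqrt{kn}+k\sqrt l)K)$ refreshes.*

*Proof* At $u/2$, the self-concordant function $f/\mu_0-\sum_j\ln r_j$ has Newton decrement at most $\zeta$. Hence $\|x(0)-u/2\|_x=O(\zeta)$ [22, Section 4.1], and (4) gives $\kappa(0)=O(\lambda^{3/2}\zeta)\le1$. Also $\lambda|\psi_j(0)|\le1$. So (11) holds strictly at time 0, and $\Phi(0)=O(1)$.

Suppose that (11) holds on $[0,t]$. We differentiate $\Phi$ between events, and write $\mathcal E$ for any term that is $O(\Lambda^{-2}a^2+a\Delta+\Delta^2)$.

For the first part of $\Phi$, we have

$$\dot\psi=\delta+\gamma\mathbf 1-(1-\gamma)\alpha\sigma/\tau-\alpha\dot\sigma/\tau.$$

Here $\|\alpha\sigma/\tau\|_\tau\le\sqrt{\alpha l}$. Applying (7) to $\hat h$ gives

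$$\|\dot\psi-\delta\|_w\le(\beta+O(\Lambda^{-2}))\|\chi\|_w+O(\Delta).$$

By Lemmas 1 and 4(iii), the derivative of the first part is

$$-\langle\delta^*,\dot\psi\rangle_w\le-\|\delta\|_w^2+\beta\|\delta\|_w\|\chi\|_w+\mathcal E.\tag{16}$$

For the second part, (6) and $\dot\alpha\ge0$ give

$$\frac{d}{dt}\,2\cosh\kappa\le-\frac{2\dot y^{*\top}\dot d}\mu+\kappa\sinh\kappa\,\Big(1+\frac{\|\hat\chi\|_\tau}{\sqrt\alpha}\Big).$$

By (11) and (13), $\kappa\sinh\kappa=O(\Lambda^{-2}\sqrt\alpha\,\|\dot y^*\|_S)$. Lemma 1, Lemma 4(iii) and (12) then yield

$$\frac d{dt}\,2\cosh\kappa\le-2\pi+\mathcal E.\tag{17}$$

By (5),

$$\|\delta\|_w\|\chi\|_w\le\tfrac12\big(\|\delta\|_w^2+\|\chi\|_w^2\big)\le\|\delta\|_w^2+2\pi,$$

and also

$$\|\delta\|_w^2+2\pi\ge\|\delta\|_w^2-2\|\delta\|_w\|\dot y\|_S+2\|\dot y\|_S^2\ge a^2/6.$$

Adding (16) and (17), we obtain

$$\dot\Phi\le-(1-\beta)\big(\|\delta\|_w^2+2\pi\big)+\mathcal E\le-\frac{a^2}{12\Lambda}+O(\Lambda\Delta^2).$$

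The potential is continuous at events. Therefore

$$\Phi(t)+\frac1{12\Lambda}\int_0^ta^2\le O(1)+O(\Lambda^{13}l)\int_0^t\alpha.\tag{18}$$

The right side is $O(\Lambda^{13}nt_2)\le e^{\Lambda/4}$. Thus $\lambda\|\psi\|_\infty$ and $\kappa$ are at most $\Lambda/2$.

The vector $z(t)$ is an average of earlier vectors $\ln\tilde h(t')$. Under its exponential weights, the mean of $\ln(\mu(t')/\mu(t))$ is at most 1. By Lemma 4(i) and (14), $\|z-\ln h\|_\infty=O(\ln n)\le\Lambda/2$.

All three inequalities of (11) are therefore strict. While they hold, the velocities are bounded, so events cannot accumulate. By continuity, (11) holds up to $t_2$.

By (18), $\int_0^{t_2}a^2=\tilde O(nK)$. The Cauchy–Schwarz inequality and (12) give the first bound of (15), and the part of the second over $[t_1,t_2]$. For $t\le t_1$, (18) gives $\int_0^ta^2=\tilde O(\alpha(t)l)$. Each unit interval of the first phase thus contributes $\tilde O(\sqrt l)$ to the second integral. This proves (15) and the bound on rounds.

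Each round starts with $k$ refreshes. The number of other refreshes is at most $\zeta^{-1}\int\sum_iv_i\le\zeta^{-1}\sqrt k\int\|v\|_2$. □

### 4.2 Implementation and proof of Theorem 1

We show by induction over the events that their computations have the required accuracy. At each event, Subsection 4.1 applies up to the present time.

**The first preconditioner.** At time 0, the block of linking artificial variables contributes to $\hat S$ a diagonal matrix whose entries are of order $\Gamma_A^2/(\zeta^2\mu_0)$. For the other blocks, $\sum_iL_i\hat\Theta_iL_i^\top$ has norm $O(\Gamma_A^2/\mu_0)$. The inverse square root of that diagonal matrix therefore serves as $T_0$ in Lemma 3. For the same reason, $L\Theta L^\top\preceq2S$ at time 0.

**The block subproblems.** Let $\varphi$ be the objective of (3) for block $i$, and let $x^i$ be its minimizer. From a point $\tilde x$, Newton's method minimizes the quadratic model of $\varphi$ subject to the block equations. The new point satisfies

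$$\tilde x^+-x^i=\Pi_i(\tilde x)\big[\nabla^2\varphi(\tilde x)(\tilde x-x^i)-\nabla\varphi(\tilde x)+\nabla\varphi(x^i)\big].$$

Since $2\varphi/\mu$ is self-concordant, the error in $\|\cdot\|_x$ is squared at each step, up to a constant factor.

By Lemma 4(i), the point from the previous refresh has error $O(\zeta)$, and so does $u^i/2$ at time 0. Hence $\tilde O(1)$ factorizations and solves reduce the error below any fixed power of $\varepsilon/n$. This provides $\tilde h^i$, $\tilde d$ and, with one more solve, $v_i$.

**Leverage scores.** A *batch* is a set of $\lceil\Lambda^{14}\rceil$ vectors $Tg$, with independent standard Gaussian $g$. For a fixed vector $p$, the mean of $(p^\top Tg)^2$ over a batch equals $\|T^\top p\|_2^2$ up to relative error $\Lambda^{-6}$, except with probability $e^{-\Lambda}$. This is the standard tail bound for a chi-squared variable.

One solve in block $i$ gives $\hat F_j^\top Tg$ for every $j$ in that block. By Lemma 4(ii), $TT^\top$ approximates $\hat S^{-1}$ with relative error $O(\Lambda^{-6})$ throughout the round. One batch thus gives $\tilde\tau^i$.

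Within a round, all blocks use the same batch for their first refresh, a second common batch for their second refresh, and so on. The blocks evolve separately during the round. So the vectors $\hat F_j$ at a given refresh of block $i$ are determined before its batch is used, and the tail bound applies. Used batches are discarded when the round ends.

We keep a pool of $l$ batches, and update it with $T$ as in Lemma 3. The Gaussian vectors of an unused batch have had no influence on the trajectory. By (15), $\tilde O(\sqrt nK)$ batches are used in all. Refilling the pool costs $\tilde O(l^{5/2})$, so all refills together cost

$$\tilde O\big(l^{5/2}+\sqrt n\,l^{3/2}K\big)=\tilde O\big((l^{5/2}+n\sqrt l)K\big).$$

**A sketch of the Schur complement.** At the start of a round, let $\theta_i=\operatorname{tr}(\hat S^{-1}\hat S_i)$, so that $\sum_i\theta_i=l$. We have $\hat S_i=H_iH_i^\top$, where $H_i=L_i\hat\Pi_i\hat\Theta_i^{-1/2}$. Apply the estimator above to the columns of $H_i$, with a separate batch and the previous $T$. This gives $\tilde\theta_i$ within a factor 2 of $1+\theta_i$.

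For each block, draw $q_i=\lceil\Lambda^{17}\tilde\theta_i\rceil$ independent vectors $q_i^{-1/2}H_ig$, with $g$ standard Gaussian. Let $Z$ have all these vectors as columns. There are $\tilde O(k+l)$ of them, each costs one solve in one block, and $\mathbb E\,ZZ^\top=\hat S$.

Each column $p$ of $\hat S^{-1/2}Z$ is a centred Gaussian vector with $\mathbb E\|p\|_2^2\le\theta=O(\Lambda^{-17})$. Jensen's inequality gives $\mathbb E\exp(\|p\|_2^2/4\theta)\le\sqrt2$. For the analysis, replace $p$ by zero when $\|p\|_2^2>8\theta\Lambda$. This happens with probability $O(e^{-2\Lambda})$ per column. It changes the mean of $\sum pp^\top$ by at most $\zeta$ in norm.

We apply the matrix Chernoff bound [25, Theorem 1.1] in the following form. Consider independent positive semidefinite matrices of order $l$ and norm at most $\vartheta$, whose means add up to a matrix between $(1-\zeta)I$ and $I$. Their sum lies between $(1-2\zeta)I$ and $(1+\zeta)I$, except with probability $2l\exp(-\zeta^2/6\vartheta)$. Here $\vartheta=O(\Lambda^{-16})$. So $ZZ^\top$ approximates $\hat S$ with relative error $O(\zeta)$, except with probability $e^{-\Lambda}$.

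By Lemma 4(ii), Lemma 3 applies to the values of $\hat S$ at the starts of successive rounds. It supplies $T$ at an amortized cost of $\tilde O(l(k+l))$ per round.

**The output.** At time $t_2$ we recompute the block solutions and form the point $x'$ of Lemma 5. We solve the system with $\hat S$ by $\tilde O(K)$ Richardson iterations preconditioned by $TT^\top$. Since $4n\mu_1=\varepsilon\Gamma_f/2$, the reduction of Section 2 gives (2).

**Inexact solves.** Scale the objective so that $\mu_0=1$. Call a quantity *polynomial* if it is at most a fixed power of $n/\varepsilon$.

By (11) and (14), every $\Theta$ and $\hat\Theta$ encountered is within a polynomial factor of the initial $\Theta$. Since initially $L\Theta L^\top\preceq2S$, the norm of $\hat S^{-1/2}L\Theta^{1/2}$ is always polynomial. By (13), (18) and Lemma 4, so are $\|\dot y\|_S$ and $\|y\|_S$. Consequently $\|\Theta_i^{1/2}g\|_2$ is polynomial for each vector $g$ to which the algorithm applies $\Pi_i$ or $\hat\Pi_i$. For the Gaussian vectors this fails with probability below $e^{-\Lambda}$.

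A block solve with relative energy error $\eta$ changes $\Theta_i^{-1/2}\Pi_ig$ by at most $\eta\|\Theta_i^{1/2}g\|_2$. Restoring the block equations in a Newton step adds an error of $O(\eta\|\tilde x-x^i\|_x)$. By (9), a relative error $\eta$ in $\hat h$ changes $T^\top\hat F$ by $O(\eta)$.

All errors in the scaled quantities above are therefore at most $\eta$ times a polynomial. The tolerances absorb them when $\eta=(\varepsilon/n)^C$ with $C$ large, because $\tau_j\ge1$, $\bar v_i\ge k^{-1/2}$ and $1+\theta_i\ge1$.

**Total cost.** Events are ordered by a priority queue, and $\|v\|_2^2$ is updated at each refresh. By Proposition 1, the costs are:

- $\tilde O((\sqrt{kn}+k\sqrt l)\mathcal FK)$ for the refreshes;
- $\tilde O((k+l)\sqrt l\,\mathcal BK)$ for the sketches;
- $\tilde O(((k+l)l^{3/2}+n\sqrt l)K)$ for the preconditioner and the pool.

The last item and the output step are covered by the second, since $\mathcal B\ge l$ and $n=O(k\mathcal B)$.

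We stop the algorithm if it exceeds these counts. It then makes $(nK\Lambda)^{O(1)}$ random estimates, each failing with probability at most $e^{-\Lambda}$. For $C_0$ large, the total failure probability is at most $1/n$. This proves Theorem 1. □

*Remark* With exact block solves, Lemma 3 can use products with $\hat S$ in place of the sketch. It needs $\tilde O(\sqrt l)$ products per round on average. The term $l^{3/2}\mathcal B$ then becomes $kl\mathcal B+l^{5/2}$, which is preferable for few large blocks. In that variant, the whole run makes as many block solves as $\tilde O((\sqrt{n/k}+l)K)$ PCG iterations of [4, 5].

## 5 Results for two classes of block-angular problems

The networks below have $m$ arcs and $\nu$ nodes, none of them isolated. A solution is *$\varepsilon$-accurate* if it respects the bounds on the variables, violates the other constraints by at most $\varepsilon$ in total, and has objective at most the optimum plus $\varepsilon$. We take $0<\varepsilon\le1/2$ and $U\ge2$.

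### 5.1 Multicommodity flow problems

Each commodity is a block whose matrix is the node–arc incidence matrix, and $L_i=I$. One further block holds the slacks of the mutual capacities.

**Corollary 1** *Consider a feasible directed $k$-commodity flow problem with linear or separable convex quadratic costs. Let all costs, demands and capacities be at most $U$ in absolute value. An $\varepsilon$-accurate solution can be found with high probability in*

$$\tilde O\big((km^{3/2}+m^{5/2})\ln^2(kmU/\varepsilon)\big)$$

*real operations.*

*Proof* Delete the variables whose upper bound is zero. We have $l=m$ and $n=O(km)$, and $\Gamma_f,\Gamma_A$ are polynomial in $kmU$. So Theorem 1 applies with $K=O(\ln(kmU/\varepsilon))$.

Each block system is symmetric and diagonally dominant, with $O(m)$ nonzeros. Such a system can be solved with relative energy error $\eta$, and failure probability $e^{-\Lambda}$, in $\tilde O(m\ln(1/\eta))$ operations [24]. We may therefore take $\mathcal F=\mathcal B=\tilde O(mK)$. □

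### 5.2 Minimum congestion problems

Given demands between pairs of nodes, we seek the least factor by which all capacities must be multiplied so that the demands can be routed together. This is equivalent to the maximum concurrent flow problem.

**Corollary 2** *Let the capacities and nonzero demands lie in $[1,U]$, and let each destination be reachable from its origin. For any number of origin–destination pairs, an $\varepsilon$-accurate solution of the minimum congestion problem can be found with high probability in $\tilde O(m^{5/2}\ln^2(mU/\varepsilon))$ real operations. The flows are returned aggregated by origin.*

*Proof* Merge the demands with a common origin. By flow decomposition this preserves the optimum, and it leaves $k\le\nu\le2m$ commodities. The congestion factor forms a block with one variable and no rows.

The congestion factor and the flows of an acyclic optimal solution are at most $\nu^2U$, and the slacks are at most $\nu^2U^2$. These values can be imposed as bounds. The proof of Corollary 1 now applies. □

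## 6 Conclusions

A separable regularization of the barrier can lower the worst-case work of a block-angular interior-point method, independently of the conditioning of the data. The amount to add to each barrier term is its leverage on the Schur complement. These amounts raise the total weight by at most a constant factor, and they keep the Schur complement within a constant factor of a matrix that moves slowly. For multicommodity flows, up to $m$ commodities can then be handled to high accuracy in $m^{5/2}$ real operations, apart from logarithmic factors.

The result is theoretical. The powers of the logarithm are large, the preconditioner is a dense $l\times l$ matrix, and rounding errors have not been analysed. It remains to be seen whether a few random estimates of leverage give a good choice of the quadratic term in the practical method of [5], and whether $m^{5/2}$ can be lowered to $m^\omega$.

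## References

1. Bhatia, R.: *Positive Definite Matrices*. Princeton University Press (2007)
2. van den Brand, J., Lee, Y.T., Sidford, A., Song, Z.: Solving tall dense linear programs in nearly linear time. STOC (2020)
3. van den Brand, J., Zhang, D.: Faster high accuracy multi-commodity flow from single-commodity techniques. FOCS (2023)
4. Castro, J.: A specialized interior-point algorithm for multicommodity network flows. *SIAM J. Optim.* 10, 852–877 (2000)
5. Castro, J., Cuesta, J.: Quadratic regularizations in an interior-point method for primal block-angular problems. *Math. Program.* 130, 415–445 (2011)
6. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. FOCS (2022)
7. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. *J. ACM* 68 (2021)
8. Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. *J. Symb. Comput.* 9, 251–280 (1990)
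9. Daitch, S.I., Spielman, D.A.: Faster approximate lossy generalized flow via interior point algorithms. STOC (2008)
10. Ding, M., Kyng, R., Zhang, P.: Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP (2022)
11. Gu, Y., Song, Z.: A faster small treewidth SDP solver. arXiv:2211.06033 (2022)
12. Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness. *SIAM Rev.* 53, 217–288 (2011)
13. Jiang, H., Kathuria, T., Lee, Y.T., Padmanabhan, S., Song, Z.: A faster interior point method for semidefinite programming. FOCS (2020)
14. Jiang, H., Lee, Y.T., Song, Z., Wong, S.C.: An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC (2020)
15. Kamath, A., Palmon, O.: Improved interior point algorithms for exact and approximate solution of multicommodity flow problems. SODA (1995)
16. Kapoor, S., Vaidya, P.M.: Speeding up Karmarkar's algorithm for multicommodity flows. *Math. Program.* 73, 111–127 (1996)
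17. Karmarkar, N.: A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 373–395 (1984)
18. Lee, Y.T., Sidford, A.: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
19. Lee, Y.T., Sidford, A.: Efficient inverse maintenance and faster algorithms for linear programming. FOCS (2015)
20. Lee, Y.T., Vempala, S.S.: Tutorial on the robust interior point method. arXiv:2108.04734 (2021)
21. Liu, Y.P., Peng, R., Tang, C., Weng, A., Yang, J.: Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003 (2025)
22. Nesterov, Y.: *Introductory Lectures on Convex Optimization*. Kluwer (2004)
23. Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 1913–1926 (2011)
24. Spielman, D.A., Teng, S.-H.: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 835–885 (2014)
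25. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434 (2012)
26. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 291–341 (1996)
27. Vladu, A.: Interior point methods with a gradient oracle. STOC (2023)
28. Zhao, G.: Interior-point methods with decomposition for solving large-scale linear programs. *J. Optim. Theory Appl.* 102, 169–192 (1999)
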